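\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.80in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\begin{center}
{\bf\large Optimal Error Exponents for Estimating the Power of Moments\\ from Running Extremes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\theta=\sup\{p\geq 0:\EE|X|^{p}<\infty\}$ be the power of moments of $X$. Suppose that $0<\theta<\infty$ and $\ln\PP(|X|>x)/\ln x\to-\theta$. For an i.i.d. sample, Chang, Li, Qi and Rosalsky proved that $\hat\theta_n=\log n/\log\max_{i\leq n}|X_i|$ falls below $\theta-s$ with probability $n^{-s/(\theta-s)+o(1)}$. We determine how far this can be improved by statistics that see only the $k$ largest absolute values at each time $m\leq n$, for any $k=o(n)$. Given any bound $\alpha_n\to0$ on the probabilities of overestimating $\theta$ by a fixed amount, we find the optimal exponent of underestimation at each continuous distribution. Continuity is not needed if $\alpha_n\leq(k/n)^k$.

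For the maxima sequence ($k=1$) and $\alpha_n=n^{-u}$, the optimal probability is
\[
\exp\Big(-(\kappa(u)+o(1))\frac{s}{\theta-s}\ln^2n\Big)~~\mbox{if }0<u<1,
\qquad n^{-1-s/(\theta-s)+o(1)}~~\mbox{if }u\geq1,
\]
with an explicit $\kappa(u)>0$. No function of the maxima sequence improves the underestimation exponent of $\hat\theta_n$ while keeping its overestimation exponents for all $\theta>0$. If it is known that $\theta>\theta_*$, the best such improvement is by the factor $\theta/(\theta-\theta_*)$, for $s<\theta-\theta_*$.
\end{abstract}

\section{Motivation}

Let $X_1,X_2,\ldots$ be independent copies of a random variable $X$, and consider the problem of estimating its {\it power of moments}
\[
\theta=\sup\{p\geq0:~\EE|X|^p<\infty\}.
\]
Replacing $X$ by $|X|$, we assume that $X\geq0$. Write $F$ for its distribution function, $\bar F=1-F$, and $\log x=\ln(e\vee x)$. Chang, Li, Qi and Rosalsky (2017) studied
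\[
\hat\theta_n=\frac{\log n}{\log\max_{1\leq i\leq n}X_i}.
\]
By their Theorem 2.6, when $0<\theta<\infty$ this estimator is consistent exactly on the class
\[
\FF_\theta=\Big\{F:~\lim_{x\to\infty}\frac{\ln\bar F(x)}{\ln x}=-\theta\Big\},
\]
and for $F\in\FF_\theta$, $t>0$ and $0<s<\theta$,
\begin{equation}\label{source}
\PP(\hat\theta_n\geq\theta+t)=\exp\big(-n^{t/(\theta+t)+o(1)}\big),
\qquad
\PP(\hat\theta_n\leq\theta-s)=n^{-s/(\theta-s)+o(1)}.
\end{equation}

The first probability in \eqref{source} is far smaller than the second. Can the second be reduced, and at what cost to the first?

The answer depends on how much of the sample is used. Anyone who computes $\hat\theta_n$ as the data arrive sees the whole maxima sequence, that is, the record values and the record times. We allow every function of these data. More generally, we allow every function of the successive lists of the $k$ largest observations, where $k=k_n=o(n)$. This includes all estimators based on a fixed or intermediate number $k$ of upper order statistics. The study has four steps.

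{\bf Step 1}.~~We prescribe an arbitrary bound $\alpha_n\to0$ for overestimation and prove a lower bound on the probability of underestimation. It holds at every $F\in\FF_\theta$; see Theorem 2.1.

{\bf Step 2}.~~We construct one statistic that attains this bound for all $\theta$, all deviations and all continuous $F\in\FF_\theta$; see Theorem 2.2. The speed of decay changes from $k\ln^2(n/k)$ to $k\ln(n/k)$ near $\alpha_n=(k/n)^k$.

{\bf Step 3}.~~We solve the same problem for statistics that use only the final list. The optimal exponent is then smaller and this change of speed does not occur; see Theorem 2.3.

{\bf Step 4}.~~We return to $k=1$ and \eqref{source}. The best completely consistent estimator gains exactly one power of $n$ in the two-sided error probability (Theorem 2.4). If the first rate in \eqref{source} must be kept for all $\theta>\theta_*$, then the second can be improved if and only if $\theta_*>0$, and we find the exact gain (Theorem 2.5).

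Estimation of tail decay from maxima was studied earlier by Zeevi and Glynn (2004), among others. Zapata (2026) proved a large deviation principle for the maximum under regular variation and a condition on the density. Large deviations of Hill's estimator are due to Cheng (1992). The closest optimality result that we know is that of G\"osgens, van Parys and Zwart (2026). They showed that a rescaled Hill estimator has the best balance between bias and overestimation probability among {\it scale-invariant} functions of the top $k$ order statistics, the exponent being of order $k$. They also observed (their Lemma 7) that a multiple of $\ln(n/k)$ divided by the logarithm of the $k$th largest observation escapes their bound. Theorem 2.3 identifies the limit for such statistics without invariance, and Theorems 2.1 and 2.2 go past that limit by using the earlier lists.

For record data, the likelihood was used by Samaniego and Whitaker (1986), tail index estimators were given by Berred (1992), and Fisher information was computed by Hofmann and Nagaraja (2003). We know of no earlier determination of the optimal error exponents for these data. Trading one exponent against the other is the idea of Hoeffding (1965), and bounding estimators through tests is that of Bahadur (1960).

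The results are stated in Section 2 and proved in Section 3. Section 4 applies them to testing and gives two examples.

\section{Statement of the main results}

Let $k=k_n$ be positive integers with $k/n\to0$. For $m\geq1$, the {\it $m$th list} consists of the $k\wedge m$ largest values among $X_1,\ldots,X_m$, in decreasing order. Let $M_m$ be the $k$th largest of these values, with $M_m=0$ for $m<k$. A {\it record statistic} $T_n$ is a measurable function of the first $n$ lists. A {\it terminal statistic} is a measurable function of the $n$th list. Independent randomization is allowed in both.

Let $\alpha_n\in(0,1)$ with $\alpha_n\to0$, and let $\FF=\bigcup_{0<\theta<\infty}\FF_\theta$. We say that $\{T_n\}$ has {\it overestimation risk $\alpha_n$} on $\mathcal G\subset\FF$ if, for every $F\in\mathcal G$ and $t>0$,
\[
\PP_F(T_n>\theta(F)+t)\leq\alpha_n~~\mbox{for all sufficiently large }n.
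\]
For $F\in\FF_\theta$ and $a>0$, define $F_a\in\FF_a$ by $\bar F_a=\bar F^{a/\theta}$. If $F$ is continuous, or Pareto, or has a regularly varying tail, then the same is true of every $F_a$. Write
\[
\ell=\ln\frac nk,\qquad \lambda_n=\frac1k\ln\frac1{\alpha_n},\qquad
u_n=\frac{\lambda_n}{\ell},\qquad v_n=\frac{\log\lambda_n}{\ell},
\]
and
\[
\kappa(u)=\sup_{z>0}\Big\{\frac{1-u}{z}-\frac{1-e^{-z}}{z^2}\Big\},\qquad u\geq0.
\]
By Lemma 3.1 below, $\kappa(0)=1/2$, $\kappa(u)\sim(1-u)^2/4$ as $u\uparrow1$, and $\kappa(u)=0$ exactly when $u\geq1$. The optimal exponent will be
\begin{equation}\label{R}
R_n(r)=r\Big(1-\frac{rv_n}{r-1}\Big)^+\ell+(r-1)\kappa(u_n)\ell^2,\qquad r>1.
\end{equation}

\begin{theorem}
Let $F\in\FF_\theta$, and let $\{T_n\}$ be record statistics with overestimation risk $\alpha_n$ on $\{F_a:0<a<\theta\}$. Then, for $0<c<\theta$ and $r=\theta/c$,
\begin{equation}\label{lower}
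-\frac1k\ln\PP_F(T_n\leq c)\leq R_n(r)+o(R_n(r)+\ell).
\end{equation}
Moreover, if $\limsup_{n\to\infty}v_n>0$, then $T_n$ is not consistent at $F$.
\end{theorem}

To attain \eqref{lower}, put $h=k\ell(\ell+\lambda_n)$ and
\begin{equation}\label{tilde}
\tilde\theta_n=\max_{k\leq m\leq n}\frac{\ln(m/h)}{\log M_m}.
\end{equation}
We also need to recognize samples in which the list changes too rarely. For large $n$, let $j_0=\lceil k\exp(\ell^{1/3})\rceil$, $L_0=\ln(n/j_0)$, and
\[
W_n=\sum_{m=j_0}^{n-1}\ln(m/j_0)\,I\{X_{m+1}>M_m\},\qquad
w_n=kL_0^2\,\kappa\Big(\frac{\lambda_n+3}{L_0}\Big).
\]
Define the record statistic
\[
\theta_n^*=\begin{cases}\tilde\theta_n&\mbox{if }W_n\geq w_n,\\ n&\mbox{if }W_n<w_n.\end{cases}
\]

\begin{theorem}
The sequence $\{\theta_n^*\}$ has overestimation risk $\alpha_n$ on the continuous members of $\FF$. For every continuous $F\in\FF_\theta$, $0<c<\theta$ and $r=\theta/c$,
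\begin{equation}\label{upper}
-\frac1k\ln\PP_F(\theta_n^*\leq c)=R_n(r)+o(R_n(r)+\ell).
\end{equation}
In particular, $\theta_n^*$ is consistent at such $F$ if $v_n\to0$. If $\alpha_n\leq(k/n)^k$ for all large $n$, then $\theta_n^*=\tilde\theta_n$ and these assertions hold without continuity.
\end{theorem}

\begin{remark}
For $k=1$ and $c=\theta-s$, the exponent in \eqref{upper} is asymptotic to
\[
\begin{array}{ll}
\displaystyle\kappa(u)\frac{s}{\theta-s}\ln^2n&\mbox{if }\alpha_n=n^{-u+o(1)},~0\leq u<1,\\[3mm]
\displaystyle\frac{\theta+sx^2/4}{\theta-s}\ln n&\mbox{if }\alpha_n=n^{-1}e^{x\sqrt{\ln n}},~x\geq0,\\[3mm]
\displaystyle\frac{\theta}{\theta-s}\ln n&\mbox{if }\exp(-n^{o(1)})\leq\alpha_n\leq n^{-1},\\[3mm]
\displaystyle\frac{\theta}{\theta-s}\Big(1-\frac{\theta v}{s}\Big)\ln n\quad&\mbox{if }\alpha_n=\exp(-n^v),~0<v<s/\theta.
\end{array}
\]
The threshold $1/n$ is the probability that the first observation is the largest. A statistic with a much larger risk can afford to give up on samples with few records, as $\theta_n^*$ does. Example 4.2 shows that continuity cannot be omitted in the first line.
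\end{remark}

The next result shows what is lost by discarding the earlier lists.

\begin{theorem}
Let $F\in\FF_\theta$, $0<c<\theta$ and $r=\theta/c$. If terminal statistics $\{T_n\}$ have overestimation risk $\alpha_n$ on $\{F_a:0<a<\theta\}$, then
\begin{equation}\label{terminal}
-\frac1k\ln\PP_F(T_n\leq c)\leq(r-1-rv_n)^+\ell+o(\ell).
\end{equation}
The statistics $\theta_n^\circ=\ln(n/h)/\log M_n$ have overestimation risk $\alpha_n$ on $\FF$ and attain equality in \eqref{terminal}.
\end{theorem}

Thus, when $\alpha_n\leq(k/n)^k$, the earlier lists multiply the leading term of the exponent by $\theta/(\theta-c)$.

We now specialize to the maxima sequence. Call $T_n$ {\it completely consistent} if $\sum_n\PP_F(|T_n-\theta(F)|\geq\epsilon)<\infty$ for all $F\in\FF$ and $\epsilon>0$. By \eqref{source}, $\hat\theta_n$ does not have this property.

\begin{theorem}
Let $k=1$ and take $h=\ln^2n+\ln^3n$ in \eqref{tilde}. For all $F\in\FF_\theta$ and $0<\epsilon<\theta$,
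\[
\PP_F(|\tilde\theta_n-\theta|\geq\epsilon)=n^{-1-\epsilon/(\theta-\epsilon)+o(1)}.
\]
Hence $\tilde\theta_n$ is completely consistent. Every completely consistent sequence of record statistics satisfies, for the same $F$ and $\epsilon$,
\[
\limsup_{n\to\infty}\frac{\ln\PP_F(|T_n-\theta|\geq\epsilon)}{\ln n}\geq-1-\frac{\epsilon}{\theta-\epsilon}.
\]
\end{theorem}

Finally, suppose it is known that $\theta>\theta_*$, where $\theta_*\geq0$. For $k=1$, put $\check\theta_n=\hat\theta_n$ if $\theta_*=0$, and otherwise
\[
\check\theta_n=\frac{\ln n}{\min_{1\leq m\leq n}\{\log M_m+\theta_*^{-1}\ln(n/m)\}}.
\]

\begin{theorem}
Let $k=1$ and let $\{T_n\}$ be record statistics. Each hypothesis and conclusion below is understood for all $\theta>\theta_*$, $F\in\FF_\theta$, $t>0$ and $0<s<\theta-\theta_*$.

{\bf (i)}~~If $T_n$ is consistent, then
\[
\PP_F(T_n\geq\theta+t)\geq\exp\big(-n^{t/(\theta+t)+o(1)}\big).
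\]

{\bf (ii)}~~If $\PP_F(T_n\geq\theta+t)\leq\exp(-n^{t/(\theta+t)+o(1)})$, then
\[
\frac{\ln\PP_F(T_n\leq\theta-s)}{\ln n}\geq-\frac{\theta}{\theta-\theta_*}\cdot\frac{s}{\theta-s}+o(1).
\]

{\bf (iii)}~~The estimator $\check\theta_n$ attains equality in the conclusions of both (i) and (ii).
\end{theorem}

\begin{remark}
As in \eqref{source}, all limits are taken with $F$ fixed, and the estimators are not scale invariant. The lower bounds concern the data specified by the given sequence $k$. They do not apply to arbitrary functions of the whole sample.
\end{remark}

\section{Proofs of the main results}

Constants denoted by $C$ do not depend on $n$ or $k$. We use the bounds $(j/k)^k\leq\binom jk\leq(ej/k)^k$. In particular, a binomial variable satisfies
\begin{equation}\label{bin}
\PP(\mathrm{Bin}(j,p)\geq k)\geq\binom jkp^k(1-p)^j\geq e^{-k}(jp/k)^k
\quad\mbox{if }j\geq k\mbox{ and }jp\leq k/2.
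\end{equation}
As $\rho\to r>1$, the function $(1-\rho v/(\rho-1))^+$ converges uniformly in $v\geq0$. Hence
\begin{equation}\label{cont}
\lim_{\rho\to r}\limsup_{n\to\infty}\frac{|R_n(\rho)-R_n(r)|}{R_n(r)+\ell}=0.
\end{equation}

For $z\geq0$ and $0\leq d\leq L$, define
\[
\Lambda(z)=\int_0^1(1-e^{-zt})\,dt,\qquad D(z)=\int_0^1(1+zt)e^{-zt}\,dt,\qquad K(L,d)=L^2\kappa(1-d/L).
\]
Put $d_n=(\ell-\lambda_n)^+$ and $K_n=K(\ell,d_n)=\kappa(u_n)\ell^2$.

\begin{lemma}
For $0\leq u<1$ there is a unique $z\geq0$ with $D(z)=1-u$, and
\begin{equation}\label{dual}
\kappa(u)=\Lambda'(z),\qquad\Lambda(z)-z\kappa(u)=u.
\end{equation}
For $u\geq1$, $\kappa(u)=0$. On $[0,1]$ we have $\kappa(u)=(1-u)^2g(u)$, where $g$ is continuous and positive, $g(0)=1/2$ and $g(1)=1/4$. If $L\sim\ell$, $0\leq d\leq L$ and $d-d_n=o(d_n+\sqrt\ell)$, then
\begin{equation}\label{stable}
K(L,d)=K_n+o(K_n+\ell).
\end{equation}
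\end{lemma}

{\it Proof}~~We have $D=1-\Lambda+z\Lambda'$ and $D'=z\Lambda''$, so $D$ decreases strictly from $1$ to $0$. Also $\kappa(u)=\sup_{z>0}(\Lambda(z)-u)/z$, and the derivative of this quotient is $(D(z)-1+u)/z^2$. This proves \eqref{dual}, by a limit at $z=0$ when $u=0$. It also gives $\kappa(u)=0$ for $u\geq1$. The assertions about $g$ follow from $\Lambda'(0)=1/2$ and from $D(z)\sim2/z$, $\Lambda'(z)\sim z^{-2}$ as $z\to\infty$.

For \eqref{stable}, note that $K(L,d)=d^2g(1-d/L)$, that $d^2=d_n^2+o(d_n^2+\ell)$, and that $d/L-d_n/\ell\to0$. The function $g$ is uniformly continuous and bounded away from zero, so the claim follows.~$\Box$

\vskip 0.3cm

Under $\QQ_r$, with expectation $\EE_r$, let $\xi_1,\xi_2,\ldots$ be independent exponential variables of rate $r$. Let $Y_m$ be the $k$th largest of $\xi_1,\ldots,\xi_m$, with $Y_m=0$ for $m<k$. Call $\xi_{m+1}$ {\it retained} if $\xi_{m+1}>Y_m$. The next facts are classical; see R\'enyi (1962) and Dziubdziela and Kopoci\'nski (1976). We include the short proof.

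\begin{lemma}
The following hold under $\QQ_1$.

{\bf (i)}~~The events $\{\xi_{m+1}>Y_m\}$, $m\geq k$, are independent and have probabilities $k/(m+1)$.

{\bf (ii)}~~For $m\geq k$, the event $\{\xi_{m+1}>Y_m\}$ coincides a.s. with $\{Y_{m+1}>Y_m\}$. Given $Y_k,\ldots,Y_m$, it has probability $e^{-Y_m}$, and on it $Y_{m+1}-Y_m$ is exponential of rate $k$.

{\bf (iii)}~~The retained values in the infinite sequence form a Poisson process of rate $k$ on $(0,\infty)$.
\end{lemma}

{\it Proof}~~Successive relative ranks are independent and uniform, which gives (i).

We claim that, given $Y_k,\ldots,Y_m$, the $k-1$ excesses over $Y_m$ are distributed as an unordered standard exponential sample. This holds for $m=k$ by lack of memory. A value that is not retained changes nothing. A retained value supplies a $k$th independent exponential excess. The minimum of these $k$ excesses has rate $k$, and the excesses over this minimum are again standard exponential and independent of it. This proves the claim and (ii).

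Since $Y_k$ is also exponential of rate $k$, the distinct positive values of $Y$ form a Poisson process of rate $k$. They are exactly the retained values, since each retained value is the smallest in the list just before it leaves.~$\Box$

\begin{lemma}
For $r>1$, the density $\mathcal L_n$ of the first $n$ lists under $\QQ_r$ with respect to $\QQ_1$ satisfies
\[
e^{-(r-1)V_n}\leq\mathcal L_n\leq e^{rS_n},\quad\mbox{where}\quad
V_n=\sum_{m=0}^{n-1}\xi_{m+1}I\{\xi_{m+1}>Y_m\},\quad S_n=\sum_{m=0}^{n-1}e^{-Y_m}.
\]
\end{lemma}

{\it Proof}~~Write $x=e^{-Y_m}$. Step $m+1$ contributes the factor $re^{-(r-1)\xi_{m+1}}\leq rx^{r-1}$ if $\xi_{m+1}$ is retained, and $(1-x^r)/(1-x)$ otherwise. By the mean value theorem, the latter quotient lies between $rx^{r-1}$ and $r$. Therefore
\begin{equation}\label{factor}
1\vee rx^{r-1}\leq\frac{1-x^r}{1-x}=1+x\frac{1-x^{r-1}}{1-x}\leq1+rx,
\end{equation}
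with limiting values at $x=1$. Multiply over $m$.~$\Box$

\vskip 0.3cm

Let $\beta_n(r)$ be the infimum of $\EE_r(1-\varphi)$ over all functions $0\leq\varphi\leq1$ of the first $n$ lists of the $\xi_i$ such that $\EE_1\varphi\leq\alpha_n$.

\begin{lemma}
Fix $r>1$. Then
\begin{align}
-k^{-1}\ln\beta_n(r)&\leq(1+o(1))\big(r\ell+(r-1)K_n\big),\label{a}\\
\beta_n(r)&\geq\tfrac12e^{-k}(j/n)^{rk}-\alpha_n\exp\big(Ck(j/k)^{1-1/r}\big)\quad\mbox{for integers }k\leq j\leq n/2,\label{b}\\
\beta_n(r)&\geq1-\sqrt{\alpha_n}-Ce^{(1-1/r)\ell}/\lambda_n.\label{c}
\end{align}
Consequently,
\begin{equation}\label{beta}
-k^{-1}\ln\beta_n(r)\leq R_n(r)+o(R_n(r)+\ell).
\end{equation}
\end{lemma}

{\it Proof}~~For \eqref{a}, we find an event on which $V_n$ is small and whose $\QQ_1$-probability exceeds $\alpha_n$. Put $L=\ell+\ln\ell$. Let $Z$ be the sum of all retained values in $(0,L]$, and let $\tau$ be the time of the $k$th exceedance of $L$. No value below $L$ is retained after $\tau$. Thus
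\begin{equation}\label{split}
V_n\leq Z+kL+U,\qquad U=\sum_{i\leq\tau}(\xi_i-L)^++\sum_{i=\tau+1}^{\tau+n}\xi_iI\{\xi_i>L\}.
\end{equation}
The variable $Z$ is a function of $(\xi_i\wedge L)_{i\leq\tau}$. By lack of memory and the strong Markov property, it is independent of $U$. For large $n$,
\[
\EE_1U=k+n(L+1)e^{-L}\leq3k,\qquad\mbox{so}\qquad\QQ_1(U\leq6k)\geq1/2.
\]

Set
\[
\alpha_n'=\alpha_n\vee e^{-k\ell}=e^{-k(\ell-d_n)},\qquad d=L\wedge\big(\sqrt{d_n}+\ell^{1/8}\big)^2,
\]
and choose $z$ with $D(z)=d/L$. Change the intensity of the Poisson process of Lemma 3.2 on $(0,L]$ from $k$ to $ke^{-zy/L}$. The original law has density $\exp(zZ/L-kL\Lambda(z))$ with respect to the new one. Under the new law, $Z$ has mean $kL^2\Lambda'(z)=kK(L,d)$ and variance
\[
\sigma^2=kL^3J(z),\qquad J(z)=\int_0^1t^2e^{-zt}\,dt.
\]
Integration by parts gives $z^2J(z)\leq2D(z)$. Also $J\leq CD^3$, since $J$ and $D^3$ are positive, continuous, and of order $z^{-3}$ at infinity. Hence
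\[
z\sigma/L\leq\sqrt{2kd},\qquad\sigma^2\leq Ckd^3.
\]
Let $x=kK(L,d)+2\sigma$. Chebyshev's inequality under the new law, together with \eqref{dual}, gives
\[
\QQ_1(Z\leq x)\geq\tfrac34\exp\big(-k(L-d)-2z\sigma/L\big).
\]
If $d=L$, then $z=0$ and the right side is $3/4$. If $d<L$, the right side is at least
\[
\tfrac34\alpha_n'\exp\big(k(d-d_n-\ln\ell-3\sqrt d)\big).
\]
In this case $d-d_n\geq\ell^{1/8}\sqrt d$ and $\sqrt d\geq\ell^{1/8}$, so the last exponent tends to infinity. Since $\alpha_n'\to0$, in both cases $\QQ_1(Z\leq x)\geq4\alpha_n'$ for large $n$.

By \eqref{split}, the event $\{V_n\leq x+kL+6k\}$ has $\QQ_1$-probability at least $2\alpha_n'$. Lemma 3.3 now yields
\[
\beta_n(r)\geq(2\alpha_n'-\alpha_n)e^{-(r-1)(x+kL+6k)}\geq e^{-k\ell-(r-1)(x+kL+6k)}.
\]
Finally, $0\leq d-d_n\leq2\ell^{1/8}\sqrt{d_n}+\ell^{1/4}=o(d_n+\sqrt\ell)$, and $\sigma/k=o(d^2)$ because $d\to\infty$. By Lemma 3.1, $x/k=K_n+o(K_n+\ell)$. This proves \eqref{a}.

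For \eqref{b} and \eqref{c}, the upper bound in Lemma 3.3 gives, for every $y>0$,
\begin{equation}\label{S}
\beta_n(r)\geq\QQ_r(S_n\leq y)-\alpha_ne^{ry}.
\end{equation}
Under $\QQ_r$ and for $m\geq k$, the variable $e^{-rY_m}$ is the $k$th smallest of $m$ uniform variables. By Jensen's inequality,
\[
\EE_re^{-Y_m}\leq(k/(m+1))^{1/r},
\]
which is also true for $m<k$. Thus $\EE_rS_n\leq Cke^{(1-1/r)\ell}$. Taking $y=k\lambda_n/(2r)$ in \eqref{S} and using Markov's inequality proves \eqref{c}.

Next, put $b=k(j/k)^{1-1/r}\leq j$ and $S'=\sum_{m=0}^{2j-1}e^{-Y_{m\wedge j}}$. The same estimate gives $\EE_rS'\leq C_1b$ with $C_1=1+r/(r-1)$. Let $H$ be the event that at least $k$ of $\xi_{j+1},\ldots,\xi_{2j}$ exceed $\ln(n/b)$. It is independent of $S'$. Each exceedance has probability $(b/n)^r=(k/j)(j/n)^r$, so \eqref{bin} gives $\QQ_r(H)\geq e^{-k}(j/n)^{rk}$. On $H$ we have $S_n\leq S'+b$. Hence \eqref{b} follows from \eqref{S} with $y=(2C_1+1)b$.

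It suffices to prove \eqref{beta} along subsequences on which $v_n\to v\in[0,\infty]$. If $v=0$, use \eqref{a}. If $v>0$, then eventually $\lambda_n=e^{v_n\ell}$ and $K_n=0$. Choose
\[
0<\delta<1\wedge\frac{rv}{r-1},\qquad j=\lceil ke^{\delta\ell}\rceil.
\]
The second term in \eqref{b} is eventually at most $e^{-k\lambda_n/2}$, which is negligible compared with the first. Thus $-k^{-1}\ln\beta_n(r)\leq r(1-\delta)\ell+O(1)$. Let $\delta$ increase to its upper limit.~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.1}~~For $0<a<b$, let
\[
\psi_a(y)=\inf\{x\geq0:~\bar F_a(x)\leq e^{-y}\}.
\]
The variables $X_i=\psi_a(\xi_i)$ have distribution $F_a$ under $\QQ_1$ and $F_b$ under $\QQ_{b/a}$. Since $\psi_a$ is nondecreasing, it maps each list of the $\xi_i$ to the corresponding list of the $X_i$. Thus, for any event $B$ determined by a record statistic,
\begin{equation}\label{reduce}
\PP_{F_a}(B)\leq\alpha_n\quad\Longrightarrow\quad\PP_{F_b}(B^c)\geq\beta_n(b/a).
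\end{equation}
Take $B=\{T_n>c\}$, $a<c$ and $b=\theta$. Apply \eqref{beta} and let $a\uparrow c$, using \eqref{cont}. This proves \eqref{lower}.

If $\limsup v_n>0$, choose $a<c<\theta$ with $1-a/\theta<\limsup v_n$. Then \eqref{c} and \eqref{reduce} give $\limsup\PP_F(T_n\leq c)=1$.~$\Box$

\vskip 0.3cm

For Theorem 2.2 we need the probability that $Y_m$ stays too high over a whole time interval, with a weight for the changes of the list.

\begin{lemma}
Fix $\rho>1$, $0\leq\gamma<\rho-1$ and $0<\eta<1$. For integers $k\leq j\leq m\leq n$, put $f(m)=(k/j)(j/m)^\rho$ and
\[
A_{j,m}=\{e^{-Y_i}\leq f(i)\mbox{ for }j\leq i\leq m\},\qquad
W_{j,m}=\sum_{i=j}^{m-1}\ln(i/j)\,I\{\xi_{i+1}>Y_i\}.
\]
Then, with $C$ depending only on $\rho$, $\gamma$ and $\eta$,
\[
\EE_1\big[e^{\gamma W_{j,n}}I_{A_{j,n}}\big]\leq e^{Ck}(j/n)^{(1-\eta)\rho k}.
\]
\end{lemma}

{\it Proof}~~Let $q=(1-\eta)k$ and $N_m=\exp(qY_m+\gamma W_{j,m})I_{A_{j,m}}$. An exponential variable of rate $k$ has moment generating function $1/\eta$ at $q$. By Lemma 3.2 (ii),
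\[
\EE_1(N_{m+1}\mid Y_k,\ldots,Y_m)\leq N_m\big(1+\eta^{-1}f(m)(m/j)^\gamma\big).
\]
Since $\sum_{m\geq j}f(m)(m/j)^\gamma\leq k(1+1/(\rho-\gamma-1))$, we obtain $\EE_1N_n\leq e^{Ck}\EE_1e^{qY_j}$. The union bound
\begin{equation}\label{union}
\QQ_1(Y_j\geq y)\leq(ej/k)^ke^{-ky}
\end{equation}
shows that $Y_j-\ln(ej/k)$ is stochastically smaller than an exponential variable of rate $k$. Hence $\EE_1e^{qY_j}\leq\eta^{-1}(ej/k)^q$. On $A_{j,n}$ we have $e^{qY_n}\geq f(n)^{-q}$. The expectation in the lemma is therefore at most
\[
f(n)^q\,\EE_1N_n\leq e^{Ck}\eta^{-1}e^q(j/n)^{\rho q},
\]
and we enlarge $C$.~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.2}~~We begin with overestimation. Let $F\in\FF_\theta$ and $b>\theta$. There is $c_0>0$ with $\bar F(x)\geq c_0x^{-b}$ for $x\geq1$. If $\tilde\theta_n>b$, then for some $h<m\leq n$ fewer than $k$ of $X_1,\ldots,X_m$ exceed $(m/h)^{1/b}$. The number of such exceedances is binomial with mean at least $c_0h$, and $c_0h\geq2k$ for large $n$. Since $\ln n\leq k\ell$ and $h=\ell(k\ell+\ln(1/\alpha_n))$, the Chernoff bound gives
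\begin{equation}\label{over}
\PP_F(\tilde\theta_n>b)\leq ne^{-c_0h/8}\leq\alpha_n/2\quad\mbox{for large }n.
\end{equation}

We next show that $\PP_F(W_n<w_n)\leq\alpha_n/2$. Put $u=(\lambda_n+3)/L_0$. If $u\geq1$, then $w_n=0$ and the event is empty for every $F$. This is the case whenever $\alpha_n\leq(k/n)^k$, that is, whenever $\lambda_n\geq\ell$.

Suppose that $u<1$ and that $F$ is continuous. Take $z$ as in \eqref{dual}, and let $\phi(x)=1-(j_0/x)^{z/L_0}$. This function is increasing and takes values in $[0,1]$ for $x\geq j_0$. Thus
\[
L_0\Lambda(z)=\int_{j_0}^n\frac{\phi(x)}x\,dx\leq\sum_{m=j_0}^{n-1}\frac{\phi(m+1)}m\leq\sum_{m=j_0}^{n-1}\frac{\phi(m)}{m+1}+\frac2{j_0}.
\]
Lemma 3.2 (i) concerns only ranks and so applies to $F$. It gives
\[
\PP_F(W_n<w_n)\leq e^{zw_n/L_0}\prod_{m=j_0}^{n-1}\Big(1-\frac{k\phi(m)}{m+1}\Big)
\leq e^{kL_0(z\kappa(u)-\Lambda(z))+2}=e^{-k(\lambda_n+3)+2}\leq\frac{\alpha_n}2.
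\]
With \eqref{over}, this proves the assertions about overestimation risk.

For underestimation, write $X_i=\psi_\theta(\xi_i)$ under $\QQ_1$. Fix $1<\rho<r$ and $0<\eta<1$. Since $c\rho<\theta$, we have $\bar F(x)\leq x^{-c\rho}$ for large $x$. Hence there is $C_0\geq0$ such that $c\log\psi_\theta(y)\leq y/\rho+C_0$ for all $y\geq0$. With $h'=e^{C_0}h$, it follows that
\begin{equation}\label{incl}
\{\tilde\theta_n\leq c\}\subset\{e^{-Y_m}\leq(h'/m)^\rho\mbox{ for }k\leq m\leq n\}\subset A_{j,n}
\end{equation}
whenever
\[
j_1:=\big\lceil k(h'/k)^{\rho/(\rho-1)}\big\rceil\leq j\leq n.
\]
Apply Lemma 3.5 with $j=j_1$ and $\gamma=0$ if $j_1\leq n$, and bound the probability by one otherwise. This gives
\begin{equation}\label{anyh}
-\frac1k\ln\PP_F(\tilde\theta_n\leq c)\geq(1-\eta)\rho\Big(\ell-\frac\rho{\rho-1}\ln\frac hk\Big)^+-C.
\end{equation}
The proof of \eqref{anyh} is valid for any choice of $h\geq k$ in \eqref{tilde} and does not use continuity. For our choice, $\ln(h/k)=v_n\ell+O(\ln\ell)$. We divide the indices $n$ into two sets.

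{\bf Case I: $\lambda_n\geq\ell$.}~~Here $\theta_n^*=\tilde\theta_n$ and $K_n=0$. The right side of \eqref{anyh} is $(1-\eta)R_n(\rho)+o(\ell)$.

{\bf Case II: $\lambda_n<\ell$.}~~Here $h\leq2k\ell^2$, so $j_1\leq j_0\leq n$ for large $n$. Since $F$ is continuous, $\psi_\theta$ is strictly increasing and $W_n=W_{j_0,n}$. For $n>c$, \eqref{incl} shows that $\{\theta_n^*\leq c\}\subset A_{j_0,n}\cap\{W_n\geq w_n\}$. Lemma 3.5 with $\gamma=(1-\eta)(\rho-1)$ gives
\[
-\frac1k\ln\PP_F(\theta_n^*\leq c)\geq(1-\eta)\big(\rho L_0+(\rho-1)w_n/k\big)-C.
\]
Now $L_0=\ell-O(\ell^{1/3})$ and $w_n/k=K(L_0,(L_0-\lambda_n-3)^+)$. By \eqref{stable}, $w_n/k=K_n+o(K_n+\ell)$.

In both cases the exponent is at least $(1-\eta)R_n(\rho)-o(R_n(\rho)+\ell)$. Let $\eta\downarrow0$ and $\rho\uparrow r$, and use \eqref{cont}. The reverse inequality is Theorem 2.1, so \eqref{upper} holds. If $v_n\to0$, then $R_n(r)\geq(r+o(1))\ell$, and consistency follows.~$\Box$

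\vskip 0.3cm

{\it Proof of Theorem 2.3}~~Since $\theta_n^\circ\leq\tilde\theta_n$, its risk bound follows from \eqref{over}. As in \eqref{incl}, $\theta_n^\circ\leq c$ implies $e^{-Y_n}\leq(h'/n)^\rho$. By \eqref{union},
\[
-k^{-1}\ln\PP_F(\theta_n^\circ\leq c)\geq(\rho-1-\rho v_n)^+\ell-O(\ln\ell).
\]
As $\rho\to r$, the coefficient of $\ell$ converges uniformly in $v_n$. It therefore remains only to prove \eqref{terminal}.

Define $\beta_n^\circ(r)$ like $\beta_n(r)$, using only the $n$th list. The reduction \eqref{reduce} holds for terminal statistics with $\beta_n^\circ$ in place of $\beta_n$. So it suffices to show that, for each $r>1$,
\[
-k^{-1}\ln\beta_n^\circ(r)\leq(r-1-rv_n)^+\ell+o(\ell).
\]
Let $V^\circ$ be the sum of the $n$th list and let $x=e^{-Y_n}$. The likelihood ratio of this list is
\[
r^ke^{-(r-1)V^\circ}\Big(\frac{1-x^r}{1-x}\Big)^{n-k}.
\]
By \eqref{factor}, it lies between $e^{-(r-1)V^\circ}$ and $e^{rnx}$. We may again assume that $v_n\to v\in[0,\infty]$.

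{\bf Case I: $v=0$.}~~We have $V^\circ\leq k\ell+\sum_{i\leq n}(\xi_i-\ell)^+$, and the last sum has $\QQ_1$-mean $k$. Thus $\QQ_1(V^\circ\leq k(\ell+2))\geq1/2$, and
\[
\beta_n^\circ(r)\geq(1/2-\alpha_n)e^{-(r-1)k(\ell+2)}.
\]

{\bf Case II: $v>0$.}~~Take $0<\delta<v\wedge(1-1/r)$ and consider the event $\{Y_n>(1-\delta)\ell\}$. Bound its $\QQ_r$-probability from below by \eqref{bin}, and the likelihood ratio on it from above by $\exp(rke^{\delta\ell})$. For large $n$,
\[
\beta_n^\circ(r)\geq\exp\big(-k-k(r-1-r\delta)\ell\big)-\exp\big(-k\lambda_n+rke^{\delta\ell}\big).
\]
The second term is negligible compared with the first. Let $\delta$ increase to its upper limit.~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.4}~~The first assertion is Theorem 2.2 with $\alpha_n=\exp(-\ln^2n)$. For the converse, fix $0<a<\theta-\epsilon$. Complete consistency implies that $\PP_{F_a}(T_n>\theta-\epsilon)\leq1/n$ for infinitely many $n$. For these $n$, \eqref{reduce} and \eqref{a} with $\alpha_n=1/n$ give
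\[
\PP_F(T_n\leq\theta-\epsilon)\geq n^{-\theta/a+o(1)}.
\]
Let $a\uparrow\theta-\epsilon$.~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.5}~~Write $b=\theta+t$ and $c=\theta-s$.

(i) Suppose that $\PP_F(T_n\geq b)\leq\exp(-n^v)$ for infinitely many $n$, where $v>1-\theta/b$. Choose $b'>b$ with $1-\theta/b'<v$. By \eqref{reduce} and \eqref{c}, $\PP_{F_{b'}}(T_n<b)\to1$ along these $n$. This contradicts consistency at $F_{b'}$.

(ii) We use the identity
\begin{equation}\label{identity}
r\Big(1-\frac{rv}{r-1}\Big)=\frac\theta{\theta-a}\cdot\frac{\theta-c}c
\qquad\mbox{for }0<a<c,\quad r=\frac\theta a,\quad v=1-\frac ac.
\end{equation}
Take $\theta_*<a<c$ and $0<v'<1-a/c$. The hypothesis at $F_a$ gives $\PP_{F_a}(T_n>c)\leq\exp(-n^{v'})$ for large $n$. Apply \eqref{reduce} and \eqref{beta} with $r=\theta/a$. Let $v'\uparrow1-a/c$, use \eqref{identity}, and then let $a\downarrow\theta_*$.

(iii) For $\theta_*=0$ this is \eqref{source}, so let $\theta_*>0$. If $\check\theta_n\geq b$, then $e\vee M_m\leq x_m$ for some $m\leq n$, where $x_m=n^{1/b}(m/n)^{1/\theta_*}$. Fix $\theta<a<b$. There is $c_0>0$ such that, whenever $x_m\geq e$,
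\[
m\bar F(x_m)\geq c_0mx_m^{-a}=c_0n^{1-a/b}(n/m)^{a/\theta_*-1}\geq c_0n^{1-a/b}.
\]
Hence $\PP_F(\check\theta_n\geq b)\leq n\exp(-c_0n^{1-a/b})$. Letting $a\downarrow\theta$ verifies the hypothesis of (ii). On the other hand,
\[
\{\check\theta_n\leq c\}=\Big\{\max_{1\leq m\leq n}\frac{\ln(m/h)}{\log M_m}\leq\theta_*\Big\}\qquad\mbox{with }h=n^{1-\theta_*/c}.
\]
Apply \eqref{anyh} with this $h$ and with $\theta_*$ in place of $c$. Let $\eta\downarrow0$ and $\rho\uparrow\theta/\theta_*$. By \eqref{identity} with $a=\theta_*$,
\[
\limsup_{n\to\infty}\frac{\ln\PP_F(\check\theta_n\leq c)}{\ln n}\leq-\frac\theta{\theta-\theta_*}\cdot\frac s{\theta-s}.
\]
In particular $\check\theta_n$ is consistent, and (i) and (ii) supply the reverse inequalities.~$\Box$

\section{Optimal tests for the power of moments}

Fix $\theta_0>0$ and consider, among the continuous members of $\FF$, the hypotheses
\[
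H_0:~\theta<\theta_0\qquad\mbox{versus}\qquad H_1:~\theta>\theta_0.
\]
We impose no requirement at $\theta=\theta_0$. At each null distribution we require the probability of rejection to be eventually at most $\alpha_n$.

By Theorem 2.2, the test that rejects when $\theta_n^*>\theta_0$ meets this requirement. Its type II error is given by \eqref{upper} with $r=\theta/\theta_0$. The bound \eqref{reduce} applies to any rejection region, so no test based on the first $n$ lists that meets the requirement has a better exponent at any alternative.

\begin{example}
To confirm that the variance is finite, take $\theta_0=2$, and let $k=1$. Suppose that $F\in\FF_3$ is continuous. The test that rejects when $\hat\theta_n>2$ has type II error $n^{-1/2+o(1)}$. Up to a factor $1+o(1)$ in the exponent, the smallest attainable type II errors are as follows:
\[
\begin{array}{l|l|l}
\alpha_n&\mbox{final maximum}&\mbox{maxima sequence}\\ \hline
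1/\ln n&n^{-1/2}&\exp(-\frac14\ln^2n)\rule{0pt}{14pt}\\
n^{-1}e^{x\sqrt{\ln n}},~x\geq0&n^{-1/2}&n^{-3/2-x^2/8}\\
n^{-u},~u\geq1&n^{-1/2}&n^{-3/2}\\
\exp(-n^v),~0<v<1/3&n^{-(1-3v)/2}&n^{-3(1-3v)/2}
\end{array}
\]
\end{example}

\begin{example}
The speed $\ln^2n$ need not be attainable when $F$ has atoms. Let $k=1$ and
\[
\bar F(x)=\exp\big(-\theta\lfloor\sqrt{\ln x}\rfloor^2\big),\qquad x\geq1.
\]
Then $F\in\FF_\theta$, and $F_a$ puts mass $\int_{(i-1)^2}^{i^2}ae^{-ay}\,dy$ at $e^{i^2}$, $i\geq1$. Fix $0<a<c<\theta$. In the likelihood ratio of the maxima sequence under $F$ with respect to $F_a$, a new record at $e^{i^2}$ contributes at least $e^{-\theta i^2}$, and every other step contributes at least $1$. Each atom is a new record at most once.

Let $N=\lceil\sqrt{2a^{-1}\ln n}\rceil$. Then $\PP_{F_a}(M_n>e^{N^2})\leq1/n$, and outside this event the likelihood ratio is at least $e^{-\theta N^3}$. Hence record statistics with overestimation risk $\alpha_n\to0$ at $F_a$ satisfy, for large $n$,
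\[
\PP_F(T_n\leq c)\geq(1-\alpha_n-1/n)e^{-\theta N^3}\geq\exp\big(-C(\ln n)^{3/2}\big).
\]
\end{example}

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Bahadur, R.R.: On the asymptotic efficiency of tests and estimates. {\em Sankhy\=a} {\bf 22}, 229-252 (1960)

\item Berred, M.: On record values and the exponent of a distribution with regularly varying upper tail. {\em J. Appl. Probab.} {\bf 29}, 575-586 (1992)

\item Chang, S., Li, D., Qi, Y., Rosalsky, A.: A simple point estimator of the power of moments. arXiv:1703.10716 (2017)

\item Cheng, S.: Large deviation theorem for Hill's estimator. {\em Acta Math. Sinica (N.S.)} {\bf 8}, 243-254 (1992)

\item Dziubdziela, W., Kopoci\'nski, B.: Limiting properties of the $k$-th record values. {\em Zastos. Mat.} {\bf 15}, 187-190 (1976)

\item G\"osgens, M., van Parys, B.P.G., Zwart, B.: Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127 (2026)

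\item Hoeffding, W.: Asymptotically optimal tests for multinomial distributions. {\em Ann. Math. Statist.} {\bf 36}, 369-401 (1965)

\item Hofmann, G., Nagaraja, H.N.: Fisher information in record data. {\em Metrika} {\bf 57}, 177-193 (2003)

\item R\'enyi, A.: Th\'eorie des \'el\'ements saillants d'une suite d'observations. {\em Ann. Fac. Sci. Univ. Clermont-Ferrand} {\bf 8}, 7-13 (1962)

\item Samaniego, F.J., Whitaker, L.R.: On estimating population characteristics from record-breaking observations. I. Parametric results. {\em Naval Res. Logist. Quart.} {\bf 33}, 531-543 (1986)

\item Zapata, J.M.: Sharp large deviation estimates for heavy-tailed extrema. arXiv:2512.24352 (2026)

\item Zeevi, A., Glynn, P.W.: Estimating tail decay for stationary sequences via extreme values. {\em Adv. Appl. Probab.} {\bf 36}, 198-226 (2004)

\end{enumerate}

\end{document}
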